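# The cost of sampled actions in physics-informed soft policy iteration: a sharp exponent in the state dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed soft policy iteration minimizes a squared residual that contains an integral over actions. We determine the error caused by replacing this integral with a self-normalized average over $M$ uniformly sampled actions. We assume a scalar control, unit noise in $\mathbb R^d$, compactly supported data with drift of size at most one, and exact minimization of the expected loss. For each discount $\rho<1/2$ and all large $d$, we construct a smooth problem whose limiting $L^2$ error is at least $c\min\{1,e^{d\Theta}/M\}$ from every initial guess. The exponent $\Theta>0$ is an explicit function of $\rho$. When $M\ll e^{d\Theta}$, the policies become nearly uniform even if the iteration starts at the exact solution. An upper bound for the whole class shows that the threshold $e^{d\Theta}$ is sharp up to powers of $d$. The exponential cost disappears if $\rho\ge1/2$ or if the loss uses two independent batches.

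## 1 Introduction

Entropy-regularized control leads to a semilinear elliptic equation, the exploratory Hamilton–Jacobi–Bellman (HJB) equation (Wang, Zariphopoulou, and Zhou 2020). Soft policy iteration reduces it to a sequence of linear equations. The exact iteration converges rapidly when the discount is large (Tran, Wang, and Zhang 2025; Ma, Wang, and Zhang 2024).

Kim, Cho, Kim, and Kim (2025) solve these linear equations with physics-informed neural networks. For sufficiently large discount, they bound the $L^2$ error by the sum of a policy error, a residual error and an iteration error. Jiao et al. (2026) obtain finite-horizon bounds from uniform residuals. Both analyses define the residual through exact integrals over the action set. The implementation of Kim et al. instead samples actions, 100 per state in the linear-quadratic tests, and normalizes the softmax over the sample. One would expect the resulting Monte Carlo error to be insensitive to the state dimension.

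Squaring a sampled residual adds its variance to the loss. This is the double-sampling problem of Baird (1995). Saleh et al. (2024) and Hu et al. (2023) identify it in physics-informed training and study remedies, and Hernandez et al. (2026) observe it in continuous-time policy evaluation. We know of no result that determines how far it moves the solution as the dimension grows. Wang et al. (2022) show that a small $L^2$ residual need not imply a small error for some HJB equations, but there the true solution still minimizes the loss. Our lower bound concerns the exact minimizers that the iteration produces.

For $0<\tau<1$, put

$$
\Theta(\tau)=\frac{2}{\sqrt{1+\tau}}\operatorname{arcosh}\frac1\tau-2\operatorname{arcosh}\frac1{\sqrt\tau}, \tag{1}
$$

and put $\Theta(\tau)=0$ for $\tau\ge1$. Define $M_*=e^{d\Theta(2\rho)}$. Under Assumption 1 below, and with exact minimization of the expected loss, we prove the following.

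- **Lower bound.** For $\rho<1/2$ and large $d$, one problem forces a limiting error of at least $c\min\{1,M_*/M\}$, for every $M$ and every initial guess (Theorem 2).
- **Matching upper bound.** For every $\rho>0$, the limiting error is at most $Cd^4\log^2(3M)\,M_*/M$ once $M\ge Cd^2\log(3M)M_*$ (Theorem 3).
- **The stability constant.** At every discount, the residual error is amplified by at most $Cd^3\sqrt{M_*}$, and the factor $\sqrt{M_*}$ is necessary (Proposition 1). This rests on a sharp $L^2$ growth estimate for diffusions with bounded drift (Theorem 1).

In this class, then, the large-discount hypothesis can be removed. Below $\rho=1/2$, its removal costs exponentially many action samples per state, although there is only one control variable.

## 2 Problem setup

### 2.1 Exploratory HJB equations

Let $U=[-\frac12,\frac12]$ and $\mathcal X=B_R(0)\subset\mathbb R^d$. A policy is a family of densities $\pi(x,\cdot)$ on $U$. Its state process and value are

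$$
dX_t=\int_U b(X_t,u)\pi(X_t,u)\,du\,dt+dW_t,\qquad
V^\pi(x)=\mathbb E_x\int_0^\infty e^{-\rho t}\int_U\big[(r-\lambda\log\pi)\pi\big](X_t,u)\,du\,dt .
$$

**Assumption 1.**

- **(A1)** The discount $\rho$ and the temperature $\lambda$ are positive.
- **(A2)** The functions $b(\cdot,u)$ and $r(\cdot,u)$ belong to $C_b^2$ uniformly in $u$ and vanish outside $\mathcal X$.
- **(A3)** We have $|b|\le1$ and $|r|\le1$, and both functions are $1$-Lipschitz in $u$.

Set

$$
f(x,u,p)=b(x,u)\cdot p+r(x,u),\qquad H(x,p)=\lambda\log\int_Ue^{f(x,u,p)/\lambda}\,du .
$$

The optimal value $V$ is the unique $C_b^2$ solution of

$$
\rho V-\tfrac12\Delta V=H(x,\nabla V);
$$

see Ma, Wang, and Zhang (2024, Section 3). The right side is bounded and compactly supported, so $V\in W^{2,2}(\mathbb R^d)$.

**Notations.** We write $\langle g,h\rangle=|\mathcal X|^{-1}\int_{\mathbb R^d}gh\,dx$. The associated norm is $\|\cdot\|$, and $\|g\|_A=\|g\mathbf 1_A\|$. Thus $\|g\|_{\mathcal X}$ is the root mean square over the computational domain. Positive constants $c,C$ depend only on $\rho$ and $\lambda$. A *drift* is a Borel vector field $\beta$ with $|\beta|\le1$, and

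$$
L_\beta=\rho-\tfrac12\Delta-\beta\cdot\nabla .
$$

### 2.2 Policy iteration scheme

Given $v^{n-1}$, soft policy iteration forms the policy

$$
\pi^n(x,u)\propto\exp\big(f(x,u,\nabla v^{n-1}(x))/\lambda\big). \tag{2}
$$

Evaluating $\pi^n$ amounts to solving the HJB equation linearized at $v^{n-1}$. The drift of that equation depends on $\nabla v^{n-1}$, so we need estimates that use only its size.

For $\tau>0$ and $k\ge0$, let $z(k)$ be the positive root of $z^2+(2-k)z=\tau$. It increases with $k$. Set

$$
G(k)=k-2z(k)=2-\sqrt{(k-2)^2+4\tau},\qquad
\Theta(\tau)=\int_0^\infty \frac{G(k)^+}{k^2}\,dk . \tag{3}
$$

If $\tau<1$, then $G>0$ exactly between $k_\pm=2\pm2\sqrt{1-\tau}$, and elementary integration gives (1). The proofs use only (3). Since $k_-\ge\tau$ and $|\partial_\tau G|\le\tau^{-1/2}$, the function $\Theta$ is locally Lipschitz on $(0,\infty)$.

For a drift $\beta\in C_b^\infty$, let $P_t^\beta$ be the semigroup generated by $\frac12\Delta+\beta\cdot\nabla$.

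**Theorem 1 ($L^2$ growth under bounded drift).** Let $P=P^{\beta_1}_{t_1}\cdots P^{\beta_m}_{t_m}$ with drifts $\beta_i\in C_b^\infty$, and let $T=\sum t_i$. For all $\tau>0$ and $g\in L^2$,

$$
\|Pg\|^2\le e^{\tau T+d\Theta(\tau)}\|g\|^2 .
$$

The proof is in Appendix A. Appendix B deduces the following resolvent bounds.

**Lemma 1.** There is a translation-invariant norm $\|\cdot\|_*$ on $L^2$, monotone in $|g|$, with $\|g\|\le\|g\|_*\le C\sqrt{M_*}\|g\|$, for which the following holds. For every drift $\beta$, the operator $L_\beta:W^{2,2}\to L^2$ is an isomorphism whose inverse preserves positivity, and $v=L_\beta^{-1}g$ satisfies

- (a) $\|v\|_*\le Cd\|g\|_*$;
- (b) $\|v\|+\|\nabla v\|\le Cd\sqrt{M_*}\|g\|$;
- (c) $\|v\|_\infty+\|\nabla v\|_\infty\le C\|g\|_\infty$.

Since $L_\beta V=H(\cdot,0)$ for some drift $\beta$, part (c) gives

$$
\|\nabla V\|_\infty\le C\|r\|_\infty . \tag{4}
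$$

The next result controls inexact iterations at any discount. It allows a perturbed Hamiltonian, because sampling will produce one.

**Proposition 1 (Error propagation).** Suppose Assumption 1 holds. Let $\bar H(x,p)$ be Borel, and convex and $C^1$ in $p$, with $|\nabla_p\bar H|\le1$ and $\bar H(\cdot,0)\in L^2$. For any sequence $v^n\in W^{2,2}$, define

$$
b_n=\nabla_p\bar H(\cdot,\nabla v^{n-1}),\quad
c_n=\bar H(\cdot,\nabla v^{n-1})-b_n\cdot\nabla v^{n-1},\quad
L_n=L_{b_n},\quad q_n=L_nv^n-c_n ,
$$

and let $\zeta=(H-\bar H)(\cdot,\nabla V)$. Then

$$
\limsup_n\|v^n-V\|\le Cd^3\sqrt{M_*}\,\Big(\limsup_n\|q_n\|+\|\zeta\|\Big).
$$

The proof is in Appendix C. The remark after Lemma 3 shows that $\sqrt{M_*}$ is necessary.

## 3 Physics-informed approach with sampled actions

Draw $u_1,\dots,u_M$ independently and uniformly from $U$. For each $(x,p)$, define

$$
w_j=\frac{e^{f(x,u_j,p)/\lambda}}{\sum_ie^{f(x,u_i,p)/\lambda}},\qquad
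\hat b=\sum_jw_jb(x,u_j),\qquad
\hat c=\sum_jw_j\big(r(x,u_j)-\lambda\log(Mw_j)\big).
$$

The weights $w_j$ are the target of the policy network in Kim et al. (2025). We assume that this target is fitted exactly, and we use the same weights for the action integral in the residual.

**Algorithm 1 (Soft policy iteration with $M$ sampled actions).** Choose $v^0\in W^{2,2}(\mathbb R^d)$. For $n=1,2,\dots$:

1. **Policy improvement.** Let $\hat b_n(x),\hat c_n(x)$ be $\hat b,\hat c$ at $p=\nabla v^{n-1}(x)$.
2. **Policy evaluation.** Let $v^n$ minimize over $W^{2,2}(\mathbb R^d)$ the loss

$$
\mathcal L_n(v)=\mathbb E\|\mathcal R_n[v]\|^2,\qquad
\mathcal R_n[v]=\rho v-\tfrac12\Delta v-\hat b_n\cdot\nabla v-\hat c_n .
$$

This is the objective of stochastic training with fresh samples. There is no error from network capacity, optimization or finite state collocation. The loss is taken over the whole space, so no boundary data are missing. Action sampling is the only source of error.

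### 3.1 Error estimates

Let $\hat H=\lambda\log\big(M^{-1}\sum_je^{f(x,u_j,p)/\lambda}\big)$. Then $\hat b=\nabla_p\hat H$ and $\hat c=\hat H-\hat b\cdot p$. From now on we take $\bar H=\mathbb E\hat H$ in Proposition 1. Thus $b_n=\mathbb E\hat b_n$, $c_n=\mathbb E\hat c_n$, and

$$
\mathcal L_n(v)=\|L_nv-c_n\|^2+\big\|\operatorname{sd}(\hat b_n\cdot\nabla v+\hat c_n)\big\|^2, \tag{5}
$$

where $\operatorname{sd}$ is the standard deviation over the actions. By Lemma 1 this quadratic functional is coercive, so $v^n$ exists and is unique.

Our main results are the next two theorems.

**Theorem 2 (Lower bound).** Let $0<\rho<1/2$ and $\lambda>0$. For every $d\ge d_0(\rho,\lambda)$ there is a problem satisfying Assumption 1 on which Algorithm 1 behaves as follows.

(a) For every $M\ge1$ and every $v^0$,

$$
\limsup_n\|v^n-V\|_{\mathcal X}\ge c\min\Big\{1,\frac{M_*}{M}\Big\}.
$$

(b) Suppose that $M\le cM_*$ and that $v^0$ is radial with $|\nabla v^0|\le1$. This includes $v^0=0$ and $v^0=V$. Then the policies (2) satisfy

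$$
\limsup_n\big(\|\pi^n-1\|_\infty+\|V^{\pi^n}\|_\infty\big)\le C\sqrt{M/M_*},
\qquad\text{whereas}\qquad \|V\|_{\mathcal X}\ge c .
$$

In this problem $R\le Cd$, and $b,r$ are affine in $u$. Their first two derivatives in $x$ have operator norm at most $C$, and $|\operatorname{div}b|\le C$.

**Theorem 3 (Upper bound).** Suppose Assumption 1 holds, and write $\ell=\log(3M)$. If $M\ge Cd^2\ell M_*$, then for every $v^0$, Algorithm 1 satisfies

$$
\limsup_n\|v^n-V\|\le Cd^4\ell^2\,\frac{M_*}{M}.
$$

If $\mathcal L_n$ is replaced by $\mathbb E\langle\mathcal R_n[v],\mathcal R_n'[v]\rangle$, where the two residuals use independent batches, then $\limsup_n\|v^n-V\|_{\mathcal X}\le C/M$ for all $M\ge1$ and all $v^0$.

Theorem 2 is proved in Section 4. For Theorem 3 we need the following sampling bounds, proved in Appendix D.

**Lemma 2.** The quantities $\hat b,\hat c,\zeta$ vanish outside $\mathcal X$. On $\mathcal X$,

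$$
\mathbb E|\hat b-\mathbb E\hat b|^2\le\frac{C(1+|p|)}M,\qquad
\operatorname{Var}\hat c\le\frac{C\ell^2(1+|p|)}M,\qquad
|\hat c|\le C\ell,\qquad |\zeta|\le \frac CM .
$$

*Proof of Theorem 3.* Let $\hat v^n=L_n^{-1}c_n$ and $Y_n=1+\|\nabla v^n\|_{\mathcal X}$. Lemmas 1 and 2 give

$$
\|\nabla\hat v^n\|_\infty\le C\ell,\qquad \|\nabla(v^n-\hat v^n)\|\le Cd\sqrt{M_*}\|q_n\| .
$$

We have $\mathcal L_n(v^n)\le\mathcal L_n(\hat v^n)$, and the variance term in (5) is convex in $\nabla v$. Therefore

$$
\|q_n\|^2\le2\big\|\operatorname{Cov}(\hat b_n\cdot\nabla\hat v^n+\hat c_n,\hat b_n)\big\|\,\|\nabla(v^n-\hat v^n)\|
\le\frac{C\ell Y_{n-1}}M\,d\sqrt{M_*}\|q_n\| .
$$

It follows that

$$
\|q_n\|\le \frac{Cd\ell\sqrt{M_*}}{M}Y_{n-1},\qquad
Y_n\le C\ell+\frac{Cd^2\ell M_*}MY_{n-1}.
$$

The hypothesis on $M$ makes the last coefficient at most $1/2$. Hence $\limsup Y_n\le C\ell$ and $\limsup\|q_n\|\le Cd\ell^2\sqrt{M_*}/M$. Proposition 1 now gives the first claim.

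With two batches the loss equals $\|L_nv-c_n\|^2$, so $q_n=0$ for all $n$. The last paragraph of Appendix C then gives $\limsup\|v^n-V\|_{\mathcal X}\le C\|\zeta\|_\infty\le C/M$. ∎

## 4 An example attaining the exponent

We construct a function that almost solves the homogeneous uncontrolled equation. We then choose the reward so that a multiple of this function makes all actions look equally good. That multiple has zero sampling variance and a very small residual, so the loss prefers it to $V$.

### 4.1 Construction

Let $\tau=2\rho<1$ and let $d$ be large. Write $y=|x|$, and let $\partial_y$ be the radial derivative. Set

$$
y_-=\frac{d-1}{k_+},\qquad y_+=\frac{d-1}{k_-},\qquad R=y_++2,\qquad A=\{R-1<|x|<R\}.
$$

We use two smooth cutoffs with values in $[0,1]$ and with derivatives bounded uniformly in $d$:

- $a$ equals $1$ on $[y_-,y_+]$ and vanishes outside $(y_--1,y_++1)$;
- $\chi$ is supported in $(R-1,R)$ and equals $1$ on its middle third.

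Put $b_0=-a(y)x/y$ and $L_0=L_{b_0}$. The normalized volume element $d\,y^{d-1}R^{-d}\,dy$ is comparable to $dy$ on $(R-1,R)$, because $R$ is comparable to $d$.

**Lemma 3.** There is a smooth radial $\phi\in W^{2,2}$ such that $\|L_0\phi\|^2\le C/M_*$. On $A$ we have $L_0\phi=0$, both $\phi$ and $-\partial_y\phi$ lie in $[c,C]$, and $|\partial_y^2\phi|+|\partial_y^3\phi|\le C$.

The proof is in Appendix E. For the problem $b=b_0$, $r=0$, we have $V=0$. The constant sequence $v^n=\phi$ then has error at least $c$ and residual at most $C/\sqrt{M_*}$. This shows that the factor $\sqrt{M_*}$ in Proposition 1 is necessary.

For parameters $0<\eta\le\varepsilon$, define

$$
b(x,u)=b_0(x)+\lambda\eta\,u\,\chi\,\frac xy,\qquad
r(x,u)=\lambda\varepsilon\,u\,\varphi,\qquad \varphi=-\chi\,\partial_y\phi .
$$

We first fix $\varepsilon$ small, then $\eta$ small, and finally $d_0$ large. In the estimates below, $c$ and $C$ do not depend on $\varepsilon$ or $\eta$. Assumption 1 and the regularity claims of Theorem 2 follow from Lemma 3.

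For $v\in W^{2,2}$, let $s[v]=\chi\,\partial_y(\eta v-\varepsilon\phi)$. Then

$$
f(x,u,\nabla v)=b_0\cdot\nabla v+\lambda u\,s[v].
$$

Write $s_n=s[v^n]$ and $s_*=s[V]$. By (4), $|\nabla V|\le C\varepsilon$, so

$$
|s_*-\varepsilon\varphi|\le C\varepsilon\eta\chi . \tag{6}
$$

For real $s$, define

$$
\Lambda(s)=\log\int_Ue^{su}du,\qquad
\hat\Lambda(s)=\log\frac1M\sum_je^{su_j},\qquad
\hat K(s)=s\hat\Lambda'(s)-\hat\Lambda(s),
$$

and let $\bar\Lambda=\mathbb E\hat\Lambda$ and $\bar K=\mathbb E\hat K$. Note that $|\hat\Lambda'|\le\frac12$ and $0\le\hat K(s)\le s^2$. The HJB equation and the sampled residual become

$$
L_0V=\lambda\Lambda(s_*),\qquad
\mathcal R_n[v]=L_0v-\lambda\big(\hat\Lambda'(s_{n-1})s[v]-\hat K(s_{n-1})\big),
$$

and $L_n=L_0-\lambda\eta\bar\Lambda'(s_{n-1})\chi\,\partial_y$ for $n\ge1$.

**Lemma 4.** Let $\alpha(s)=M\operatorname{Var}\hat\Lambda'(s)$ and $\gamma(s)=M\operatorname{Cov}(\hat K(s),\hat\Lambda'(s))$. For all $M\ge1$ and $s\in\mathbb R$,

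$$
\alpha(s)\le C,\qquad|\alpha(s)-\tfrac1{12}|\le C|s|,\qquad
\sqrt M\operatorname{sd}\hat K(s)+|\gamma(s)|\le C\min\{s^2,|s|\}.
$$

The proof is in Appendix F. We also need the following estimate, which has no exponential factor:

$$
\|\nabla L_n^{-1}g\|_A\le C\|g\|\qquad\text{if }g\text{ vanishes outside }A. \tag{7}
$$

To prove it, let $v=L_n^{-1}g$ and $\omega=\exp(2\int_y^\infty a)$. Then $\nabla\omega=2b_0\omega$, and $\omega=1$ on $A$. Testing the equation with $\omega v$ cancels the term containing $b_0$ and gives

$$
\rho\|v\|_A^2+\tfrac12\|\nabla v\|_A^2\le\big(\|g\|+\lambda\eta\|\nabla v\|_A\big)\|v\|_A .
$$

This implies (7) for small $\eta$.

### 4.2 Proof of Theorem 2(a)

Let $e_n=v^n-V$ and $D_n=\|s_n-s_*\|+\|s_{n-1}-s_*\|$. Subtracting the equations gives $L_ne_n=q_n+g_n$, where

$$
g_n=\lambda\big[\bar\Lambda(s_{n-1})+\bar\Lambda'(s_{n-1})(s_*-s_{n-1})-\bar\Lambda(s_*)\big]-\zeta .
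$$

This function vanishes outside $A$, and $\|g_n\|\le C(D_n+1/M)$ by Lemma 2.

The first variation of (5) at $v^n$ is

$$
\langle q_n,L_n\psi\rangle=-\frac{\lambda^2\eta}M\langle j_n,\chi\partial_y\psi\rangle\quad(\psi\in W^{2,2}),
\qquad j_n=\alpha(s_{n-1})s_n-\gamma(s_{n-1}). \tag{8}
$$

Using Lemma 4, (6), and the inequality $\min\{s^2,|s|\}\le2|s-s_*|+4s_*^2$, we obtain

$$
\|j_n-\varepsilon\varphi/12\|\le C(D_n+\varepsilon^2). \tag{9}
$$

**Two consecutive policies cannot both be accurate.** Suppose $D_n\le\varepsilon^2$. First take $\psi=L_n^{-1}L_0\phi$ in (8). We have $\psi-\phi=L_n^{-1}(L_0-L_n)\phi$ and $|(L_0-L_n)\phi|\le C\eta$. Lemma 1(c) therefore gives $|\chi\partial_y\psi+\varphi|\le C\eta$. Since $\|\varphi\|\ge c$, (9) yields

$$
\langle q_n,L_0\phi\rangle\ge\frac{\eta}M(c\varepsilon-C\varepsilon^2).
$$

For small $\varepsilon$, Lemma 3 now implies $\|q_n\|\ge c\varepsilon\eta\sqrt{M_*}/M$.

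Next take $\psi=L_n^{-1}q_n=e_n-L_n^{-1}g_n$. Here $\eta\chi\partial_ye_n=s_n-s_*$ and $\|j_n\|\le C\varepsilon$. By (7) and (8),

$$
\|q_n\|^2\le\frac{C\varepsilon}M\Big(D_n+\frac1M\Big).
$$

Together these bounds give $D_n+1/M\ge c\varepsilon\eta^2M_*/M$. The term $1/M$ can be absorbed when $d$ is large. Including the case $D_n>\varepsilon^2$, we have proved

$$
D_n\ge\min\{\varepsilon^2,\;c\varepsilon\eta^2M_*/M\}\qquad\text{for every }n\ge1. \tag{10}
$$

**From policy error to value error.** Take $\psi=L_n^{-1}(q_n\mathbf 1_A)$ in (8). By (7) and (9),

$$
\|q_n\|_A\le C\|j_n\|/M\le C(D_n+1/M).
$$

Test $L_ne_n=q_n+g_n$ with $\chi^2e_n$ and apply Young's inequality. This gives $\|\chi\nabla e_n\|\le C(\|e_n\|_A+\|q_n\|_A+\|g_n\|)$, and hence

$$
\|s_n-s_*\|\le C\eta\big(\|e_n\|_A+D_n+1/M\big).
$$

When $C\eta\le1/4$, this is a contracting recursion for $\|s_n-s_*\|$. Consequently

$$
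\limsup_nD_n\le C\eta\Big(\limsup_n\|e_n\|_A+\frac1M\Big).
$$

Choose $\eta$ with $C\eta\le\varepsilon^2/2$, and then $d_0$ with $C\eta\le c\varepsilon\eta^2M_*/2$. The term $C\eta/M$ is then at most half the right side of (10), and (a) follows. ∎

### 4.3 Proof of Theorem 2(b)

By uniqueness and rotation invariance, $V$ and all the iterates are radial. Also $|\nabla V|\le C\varepsilon\le1$, so $V$ is an allowed initial guess.

Let $S_n=\|s_n\|_\infty$. Suppose that $S_{n-1}$ is small enough for Lemma 4 to give $\alpha(s_{n-1})\ge1/24$. Put

$$
W=S_{n-1}^2+\eta^{-1}\sqrt{M/M_*}.
$$

In the variable $\xi=\eta v-\varepsilon\phi$ we have

$$
s[v]=\chi\partial_y\xi,\qquad
\eta(L_nv-c_n)=L_n\xi+\lambda\eta\bar K(s_{n-1})+\varepsilon L_0\phi .
$$

Consider the competitor $\xi=-\lambda\eta L_n^{-1}\bar K(s_{n-1})$. Its mean residual is $\varepsilon\eta^{-1}L_0\phi$, and $|\nabla\xi|\le CS_{n-1}^2$ by Lemma 1(c). By Lemmas 3 and 4, its loss is at most $CW^2/M$. The same bound therefore holds for $\mathcal L_n(v^n)$.

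Let $\xi_n=\eta v^n-\varepsilon\phi$. The variance term in (5), with Lemma 4, gives $\|\chi\partial_y\xi_n\|\le CW$. The mean term gives $\|L_n\xi_n\|_A\le CW$, because $L_0\phi=0$ on $A$. Thus, on the interval $(R-1,R)$,

$$
\rho\xi_n-\tfrac12\xi_n''-B\xi_n'=h,\qquad |B|\le C,\qquad\|h\|_{L^2(dy)}\le CW,
$$

and $\|\xi_n'\|_{L^2(I)}\le CW$ on the middle third $I$.

Integrate this equation against a fixed nonnegative bump supported in $I$, moving one derivative onto the bump. A weighted mean of $\xi_n$ is then bounded by $CW$, so $\sup_I|\xi_n|\le CW$. At some point of $I$ we also have $|\xi_n'|\le CW$. Gronwall's inequality extends both bounds to the whole interval.

We have shown that there are constants $C_1$ and $c_1\le1/(2C_1)$, independent of $\varepsilon$ and $\eta$, such that

$$
S_{n-1}\le c_1\quad\Longrightarrow\quad S_n\le C_1\big(S_{n-1}^2+\eta^{-1}\sqrt{M/M_*}\big).
$$

For small $\varepsilon$ we have $S_0\le C\varepsilon\le c_1$. If $C_1\eta^{-1}\sqrt{M/M_*}\le c_1/2$, induction gives $S_n\le c_1$ for all $n$, and

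$$
\limsup_n S_n\le2C_1\eta^{-1}\sqrt{M/M_*}.
$$

Since $\pi^n\propto e^{us_{n-1}}$, we have $|\pi^n-1|\le CS_{n-1}$. Because $\int_Ur\,du=0$, the running reward of $\pi^n$, including entropy, is at most $CS_{n-1}$ in absolute value. Hence $|V^{\pi^n}|\le CS_{n-1}$.

Finally, (6) gives $s_*\ge c\varepsilon\chi$. Therefore

$$
c\varepsilon^2\le\lambda\langle\Lambda(s_*),\chi\rangle=\langle V,(\rho-\tfrac12\Delta)\chi\rangle\le C\|V\|_A .\qquad ∎
$$

## 5 Discussion

**Size of the threshold.** For noise $\sigma I_d$ and drifts bounded by $b_{\max}$, rescaling space and time replaces $2\rho$ by $\tau=2\rho\sigma^2/b_{\max}^2$. Formula (1) gives $e^{\Theta(\tau)}\sim1/\tau$ as $\tau\to0$. For $\sigma=0.1$ and $\rho=b_{\max}=1$, the threshold is about $46^d$.

**The role of the scalar control.** The action integral in the example is easy to estimate. The exponential cost arises when the state equation amplifies the variance penalty. A scalar control could of course be integrated deterministically. Adding inert action coordinates extends Theorem 2 to every action dimension.

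**A remedy.** Baird's two-batch loss doubles the work per residual. By Theorem 3 it reduces the limiting error to $C/M$, with no dependence on $d$.

**Limitations.** The results concern uniform action samples, self-normalized weights, Lebesgue collocation and exact minimizers of the expected loss. The function $\phi$ is exponentially large near the inner radius, and a small network may be unable to represent it. We therefore make no claim about the benchmarks of Kim et al. (2025). Theorem 2 shows that unlimited capacity, state collocation and iteration count do not remove the sampling error.

## Appendix A. Proof of Theorem 1

For a probability density $\mu$, let $h(\mu)=-\int\mu\log\mu$ and $I(\mu)=\int\mu|\nabla\log\mu|^2$. We use the dimensional HWI inequality (Erbar, Kuwada, and Sturm 2015, Section 3.4, with $K=0$ and $N=d$). For densities on $\mathbb R^d$ with finite entropy and second moment, it states that

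$$
e^{(h(\mu')-h(\mu))/d}\le1+\tfrac1dW_2(\mu,\mu')\sqrt{I(\mu)}, \tag{11}
$$

where $W_2$ is the quadratic Wasserstein distance. Step 1 uses the logarithmic transformation of Fleming (1978) and the current velocity of Nelson (1967).

**Step 1: an entropy formulation.** Write $Pg=g_0$, where

$$
\partial_tg_t+\tfrac12\Delta g_t+\beta_t\cdot\nabla g_t=0,\qquad g_T=g,
$$

and $\beta_t$ is piecewise constant in time. By positivity and density, we may assume that $e^{\sqrt{1+|x|^2}}g$ is in $C_b^\infty$ and bounded away from zero.

Set $w=\beta+\nabla\log g_t$, and solve

$$
\partial_t\mu_t=\tfrac12\Delta\mu_t-\operatorname{div}(w\mu_t),\qquad\mu_0=g_0^2\Big/\int g_0^2 .
$$

The function $e^{\sqrt{1+|x|^2}}g_t$ solves a parabolic equation whose coefficients are in $C_b^\infty$ in space. It therefore stays in $C_b^\infty$ and bounded away from zero on $[0,T]$. The same then holds for $e^{2\sqrt{1+|x|^2}}\mu_t$. This justifies the integrations by parts below.

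Write $|\cdot|_t$ for the $L^2(\mu_t)$ norm, $h_t=h(\mu_t)$, and $I_t=I(\mu_t)$. With $\mathsf v=w-\frac12\nabla\log\mu_t$, we have $\partial_t\mu_t+\operatorname{div}(\mu_t\mathsf v)=0$. Thus $\dot h=-\int\mathsf v\cdot\nabla\mu_t$, and

$$
|\dot h|\le\sqrt{I_t}\,|\mathsf v|_t,\qquad
|w|_t^2=|\mathsf v|_t^2-\dot h+\tfrac14I_t,\qquad
W_2(\mu_{t'},\mu_t)\le\int_{t'}^t|\mathsf v|_\sigma\,d\sigma . \tag{12}
$$

Direct differentiation gives $\frac d{dt}\int\mu_t\log g_t^2=|w-\beta|_t^2$. Jensen's inequality gives $\int\mu_t\log g_t^2\le-h_t+\log\int g_t^2$, with equality at $t=0$. Hence

$$
\log\frac{\|g_0\|^2}{\|g\|^2}-\tau T\le\Gamma:=\int_0^T\big(-\dot h-|w-\beta|_t^2-\tau\big)\,dt .
$$

We must show that $\Gamma\le d\Theta(\tau)$. The integral up to a maximum point of $h$ is nonpositive. Discarding it, we may assume that $h$ is maximal at time $0$.

**Step 2: a bound on the integrand.** Let $0\le k\le\sqrt{I_t}$, $z=z(k)$, and $\nu=(z^2+\tau)/(2z)$. The equation for $z$ gives $k/2=1+z-\nu$, and therefore

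$$
k^2/4+(1+z)(\tau-z)/z=\nu^2 .
$$

Since $|\beta|\le1$, Young's inequality and (12) give

$$
|w-\beta|_t^2+\tau\ge\frac z{1+z}|w|_t^2-z+\tau\ge\frac z{1+z}\big(-\dot h+|\mathsf v|_t^2+\nu^2\big).
$$

Using $|\mathsf v|_t^2+\nu^2\ge2\nu|\mathsf v|_t$, we bound the integrand of $\Gamma$ by

$$
-\theta(k)\dot h-m(k)|\mathsf v|_t,\qquad\theta=\frac1{1+z},\quad m=\frac{z^2+\tau}{1+z}. \tag{13}
$$

Here $k\theta(k)-m(k)=G(k)$. Moreover $m$ is nondecreasing in $k$, because $dm/dz=kz/(1+z)^2$.

**Step 3: choosing $k$.** Put $s(t)=d^{-1}\int_0^t|\mathsf v|_\sigma\,d\sigma$ and $D=s(T)$. At times when $\dot s=0$, we have $\dot h=0$ and the integrand of $\Gamma$ is negative. We discard those times and assume $D>0$.

By (12), the formula $N(s(t))=e^{h_t/d}$ defines a positive Lipschitz function on $[0,D]$. Let $\bar N$ be its least concave majorant. It is nonincreasing and agrees with $N$ at both endpoints. Let $B\ge0$ be minus its right derivative, and set

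$$
k=B/N,\qquad\bar k=B/\bar N\le k .
$$

We claim that $k(s(t))\le\sqrt{I_t}$ at almost every time with $\dot s>0$. There are two cases.

- If $N(s)=\bar N(s)$, then $N(s)-N(s')\ge B(s)(s'-s)$ for $s'>s$. Hence $-\dot h\ge k|\mathsf v|_t$, and the claim follows from (12).
- Otherwise, $s$ lies in a component $(s_1,s_2)$ of $\{N<\bar N\}$, on which $\bar N$ is affine. Then $N(s_1)/N(s)\ge1+k(s)(s-s_1)$. By (11) and (12), the left side is at most $1+(s-s_1)\sqrt{I_t}$.

We can therefore use this $k$ in (13), which gives

$$
\frac\Gamma d\le\int_0^D\Big(-\theta(k)\frac{N'}N-m(k)\Big)\,ds .
$$

**Step 4: passing to the majorant.** On $\{N=\bar N\}$ we have $N'=\bar N'$ almost everywhere. On each component of the complement, $B$ is constant, so the integral of $\theta(B/N)N'/N$ depends only on the endpoint values of $N$. It is thus unchanged when $N$ is replaced by $\bar N$. Since $m(k)\ge m(\bar k)$, we obtain

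$$
\frac\Gamma d\le\int_0^D\big(\theta(\bar k)\bar k-m(\bar k)\big)\,ds=\int_0^DG(\bar k)\,ds .
$$

Where $B=0$, the integrand is $G(0)<0$. Where $B>0$, concavity shows that $Y=1/\bar k=\bar N/B$ satisfies $Y(s')\le Y(s)-(s'-s)$ for $s'>s$. So $Y$ has a $1$-Lipschitz inverse on its range, and

$$
\frac\Gamma d\le\int_0^\infty G(1/Y)^+\,dY=\Theta(\tau).\qquad ∎
$$

## Appendix B. Proof of Lemma 1

We adapt the extremal norm of Rota and Strang (1960). Let $\rho'=\rho(1-\frac1{2d})$ and

$$
\|g\|_*=\sup_Pe^{-\rho'T}\big\|P|g|\big\|,
$$

where $P$ runs over the products in Theorem 1, including the identity. This norm is monotone and translation invariant. Apply Theorem 1 with $\tau=2\rho'$. Since $\Theta$ is locally Lipschitz, we get $\|g\|\le\|g\|_*\le C\sqrt{M_*}\|g\|$. By construction, $\|P_t^\beta g\|_*\le e^{\rho't}\|g\|_*$.

For a smooth drift, $v=L_\beta^{-1}g=\int_0^\infty e^{-\rho t}P_t^\beta g\,dt$. This formula gives positivity, (a), and $\|v\|_\infty\le\|g\|_\infty/\rho$. Testing the equation with $v$ gives $\|\nabla v\|\le C(\|v\|+\|g\|)$, and hence (b). The equation then bounds $\Delta v$. The inverses are therefore bounded from $L^2$ to $W^{2,2}$, uniformly over smooth drifts.

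For a Borel drift, take mollifications $\beta_i\to\beta$ almost everywhere. Then $L_{\beta_i}v\to L_\beta v$ in $L^2$ for each $v\in W^{2,2}$, so the a priori bound persists. The method of continuity along $t\beta$, $0\le t\le1$, gives invertibility. Furthermore,

$$
L_{\beta_i}^{-1}g-L_\beta^{-1}g=L_{\beta_i}^{-1}\big((\beta_i-\beta)\cdot\nabla L_\beta^{-1}g\big)\to0\quad\text{in }W^{2,2},
$$

so all the preceding conclusions pass to the limit.

It remains to prove the gradient bound in (c). The operator $\nabla e^{t\Delta/2}$ has norm at most $t^{-1/2}$ on both $L^2$ and $L^\infty$. Hence $\mathcal T=\nabla(\rho+16-\frac12\Delta)^{-1}$ has norm at most $1/2$ on both spaces. The field $\nabla v$ is the unique $L^2$ fixed point of $p\mapsto\mathcal T(g+16v+\beta\cdot p)$. Iterating from $p=0$ gives $\|\nabla v\|_\infty\le\|g+16v\|_\infty$. ∎

## Appendix C. Proof of Proposition 1

We may assume that $\limsup\|q_n\|<\infty$. Fix $q>\limsup\|q_n\|_*+\|\zeta\|_*$ and consider only large indices. Put

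$$
e_n=v^n-V,\qquad\delta_n=v^n-v^{n-1},\qquad F_n=\rho v^n-\tfrac12\Delta v^n-\bar H(\cdot,\nabla v^n),
$$

and let $b_*=\nabla_p\bar H(\cdot,\nabla V)$. The definitions and convexity give

$$
L_n\delta_n=q_n-F_{n-1},\qquad q_n-2|\nabla\delta_n|\le F_n\le q_n,\qquad
L_{n+1}e_n\le F_n-\zeta\le L_{b_*}e_n . \tag{14}
$$

By positivity and Lemma 1(a),

$$
\|\delta_n^-\|_*+\|e_n^+\|_*\le Cdq,\qquad
e_n^-\le L_{b_*}^{-1}\big(2|\nabla\delta_n|+|q_n|+|\zeta|\big). \tag{15}
$$

Let $\mathcal K$ be the modulus of the kernel of $\nabla(\rho+144d-\frac12\Delta)^{-1}$. Then

$$
\int\mathcal K\le\int_0^\infty e^{-144dt}\sqrt{d/t}\,dt\le\frac16 .
$$

By translation invariance, convolution with $\mathcal K$ has norm at most $1/6$ for $\|\cdot\|_*$. From (14) we obtain the pointwise inequality

$$
|\nabla\delta_j|\le\mathcal K*\big(|\nabla\delta_j|+2|\nabla\delta_{j-1}|+144d|\delta_j|+|q_j|+|q_{j-1}|\big). \tag{16}
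$$

Set $X_n=\|\nabla\delta_n\|_*+d\|e_n\|_*$. In the following sums, $j$ runs from $n+1$ to $n+m$. The identity $\sum|\delta_j|=e_{n+m}-e_n+2\sum\delta_j^-$ and (15) give

$$
\Big\|\sum|\delta_j|\Big\|_*\le\|e_n\|_*+Cdmq .
$$

Sum (16) before taking norms, and absorb the gradient terms on the left. This gives

$$
\Big\|\sum|\nabla\delta_j|\Big\|_*\le CX_n+Cd^2mq . \tag{17}
$$

For each $i$ in the block, $e_{n+m}^-\le e_i^-+\sum\delta_j^-$. Average over $i$ and use (15) and (17), noting that $L_{b_*}$ does not depend on $i$. We obtain

$$
\|e_{n+m}\|_*\le\frac{Cd}mX_n+C(d^3+dm)q . \tag{18}
$$

Taking norms directly in (16) also gives

$$
\|\nabla\delta_j\|_*\le\tfrac25\|\nabla\delta_{j-1}\|_*+Cd\|\delta_j\|_*+\|q_j\|_*+\|q_{j-1}\|_* . \tag{19}
$$

Apply (19) for $n+N<j\le n+2N$. Bound its starting value by (17), and bound $\delta_j=e_j-e_{j-1}$ by (18). The result is

$$
X_{n+2N}\le C\big((2/5)^N+d^2/N\big)X_n+C(d^4+d^2N)q .
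$$

If $N$ is a large constant multiple of $d^2$, this reads $X_{n+2N}\le\frac12X_n+Cd^4q$. Thus $\limsup\|e_n\|_*\le Cd^3q$. The comparison of norms in Lemma 1 completes the proof. ∎

**The case $q_n\equiv0$.** Here (14) gives $\delta_n\ge0$ for $n\ge2$. The sequence $v^n$ is bounded in $L^2$ by the proposition, so monotone convergence gives $\|\delta_n\|\to0$. Then (19) and (14) give $\|F_n\|\to0$. By the mean value theorem, $e_n=L_{\beta_n}^{-1}(F_n-\zeta)$ for some drifts $\beta_n$. Apply Lemma 1(b) to $F_n$ and Lemma 1(c) to $\zeta$. This yields $\limsup\|e_n\|_{\mathcal X}\le C\|\zeta\|_\infty$.

## Appendix D. Proof of Lemma 2

We use the standard decomposition for self-normalized importance sampling (Agapiou et al. 2017). Outside $\mathcal X$ we have $f=0$ and $w_j=1/M$, so all three quantities vanish.

Fix $x\in\mathcal X$ and $p$, and let $\pi\propto e^{f(x,\cdot,p)/\lambda}$ be the Gibbs density. Its logarithm is $(1+|p|)/\lambda$-Lipschitz. Integrating over an interval of length $1/2$ adjacent to a maximum point gives $\pi\le\Pi:=C(1+|p|)$.

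Put $\pi_j=\pi(u_j)$ and $\hat Z=M^{-1}\sum\pi_j$. Then $\mathbb E(\hat Z-1)^2\le\Pi/M$, and

$$
\hat b=\frac1M\sum_j\pi_jb(x,u_j)+(1-\hat Z)\hat b .
$$

This gives variance at most $4\Pi/M$. The same argument applies to $\sum w_jr(x,u_j)$.

The entropy term $\hat K=\sum w_j\log(Mw_j)$ lies in $[0,\log M]$. This bounds $|\hat c|$ and settles its variance when $\Pi>M$. When $\Pi\le M$, write

$$
\hat K=\frac1M\sum_j\pi_j\log\pi_j-\hat Z\log\hat Z+(1-\hat Z)\hat K .
$$

We have $\int_U(\pi\log\pi)^2\le1+\Pi\log^2\Pi$ and $|\hat Z\log\hat Z|\le(1+\log\Pi)|\hat Z-1|$. Each of the three terms therefore has variance at most $C\ell^2\Pi/M$.

Finally, at $p=\nabla V(x)$, (4) gives $c\le\pi\le C$. Since $\hat H-H=\lambda\log\hat Z$ and $\mathbb E\hat Z=1$, Taylor's formula gives $|\zeta|\le C\operatorname{Var}\hat Z\le C/M$. ∎

## Appendix E. Proof of Lemma 3

Let $k(y)=(d-1)/y$. For large $d$, we have $k\le5$ on $[y_--1,\infty)$. The function $\phi_0(y)=\exp(\int_y^RZ)$ solves $L_0\phi_0=0$ precisely when $Z$ solves the Riccati equation

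$$
Z'=Z^2+(2a-k)Z-\tau .
$$

The right side is negative at $Z=\tau/3$ and positive at $Z=6$. Hence $[\tau/3,6]$ is invariant as $y$ decreases. Solving backward from points tending to infinity and taking a subsequential limit, we obtain a solution on $[y_--1,\infty)$ with values in this interval. Thus $\phi_0$ and its first two derivatives decay exponentially. The stated bounds on $A$ follow from the equation.

On $[y_-,y_+]$ the equation factors as $Z'=(Z-z)(Z+\tau/z)$, where $z=z(k(y))$. Therefore

$$
Z-z=\big(\log(Z+\tau/z)\big)'-\frac{(\tau/z)'}{Z+\tau/z}.
$$

The function $\tau/z$ is positive, bounded and monotone. Hence $\big|\int_{y_-}^{y_+}(Z-z)\,dy\big|\le C$. Using (3) and $|dy|=(d-1)k^{-2}|dk|$, we obtain

$$
\phi_0(y_-)^2\Big(\frac{y_-}R\Big)^{d-1}
=\exp\int_{y_-}^R(2Z-k)\,dy
\le C\exp\Big(-\int_{y_-}^{y_+}G(k(y))\,dy\Big)
=Ce^{-(d-1)\Theta(\tau)} .
$$

Let $\phi$ be $\phi_0$ times a smooth cutoff that rises from $0$ to $1$ on $[y_--1,y_-]$. Then $L_0\phi$ is supported in that shell and bounded by $C\phi_0(y_-)$. The normalized volume of the shell is at most $(d/R)(y_-/R)^{d-1}$. Thus $\|L_0\phi\|^2\le C/M_*$. ∎

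## Appendix F. Proof of Lemma 4

By symmetry, assume $s\ge0$. Let $\pi\propto e^{su}$, and define $\hat Z$ as in Appendix D. We have

$$
\pi(u)\le C(1+s)e^{-s(1/2-u)},\qquad 0\le\tfrac12-\Lambda'(s)\le \frac C{1+s}.
$$

The summands in

$$
\hat\Lambda'(s)-\Lambda'(s)=\frac1{M\hat Z}\sum_j\pi(u_j)\big(u_j-\Lambda'(s)\big)
$$

are therefore centered and bounded by $C$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives

$$
\mathbb P(\hat Z<\tfrac12)\le\exp\Big(-\frac M{8\int_U\pi^2}\Big)\le e^{-cM/(1+s)} .
$$

Since $|\hat\Lambda'-\Lambda'|\le1$, it follows that $\mathbb E(\hat\Lambda'(s)-\Lambda'(s))^2\le C/M$ for $s\le\sqrt M$.

For $s\ge\sqrt M$, convexity gives $0\le\frac12-\hat\Lambda'(s)\le\frac12-\hat\Lambda'(\sqrt M)$. The last variable has second moment at most $C/M$ by the bounds just proved. Hence $\alpha\le C$ everywhere. The identity $\hat K(s)=\int_0^s(\hat\Lambda'(s)-\hat\Lambda'(t))\,dt$ then gives $\operatorname{sd}\hat K(s)\le Cs/\sqrt M$.

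For $0\le t\le1$, the quantity $\hat\Lambda''(t)$ is a smooth function of three bounded empirical means, with denominator bounded away from zero. Changing one sample changes it by at most $C/M$. The Efron–Stein inequality gives $\operatorname{sd}\hat\Lambda''(t)\le C/\sqrt M$. Since $\hat K(s)=\int_0^st\hat\Lambda''(t)\,dt$, we obtain for $s\le1$

$$
\operatorname{sd}\big(\hat\Lambda'(s)-\hat\Lambda'(0)\big)\le \frac{Cs}{\sqrt M},\qquad
\operatorname{sd}\hat K(s)\le \frac{Cs^2}{\sqrt M}.
$$

Finally, $\alpha(0)=\operatorname{Var}u_1=1/12$. The remaining claims follow from the Cauchy–Schwarz inequality. ∎
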